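# ON THE BACKWARD STABILITY OF A SIMPLEX METHOD ON ARBITRARILY FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear semi-infinite program is discretized on a fine grid, the simplex bases may become nearly singular. Gustafson concluded that there is then an optimal roughness of the grid. We show that the loss of accuracy can be avoided, up to a logarithmic factor. Fix the number $n$ of variables, and assume bounded data, Slater's condition and a starting basis with positive weights. We give a simplex method for floating-point arithmetic with sufficiently small unit roundoff $u$ and no overflow or underflow. On every grid it stops after $O(\log^{2n+1}(1/u))$ steps, with exact optimal solutions of a program whose data are changed by $O(u\log^{3n+1}(1/u))$. The constants depend only on $n$ and on the bounds in the assumptions. Nothing is assumed about degeneracy or the condition of later bases. For $C^2$ data on a box and quadratic growth, every sufficiently fine grid then gives the solution with error $\sqrt u$, up to a logarithmic factor. No method which sees only rounded function values can guarantee a smaller order than $\sqrt u$.

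## 1. Notations and preliminaries

We follow the notation of Gustafson [9]. Let $S$ be a compact set, let $a:S\to\mathbb R^n$ and $b:S\to\mathbb R$ be continuous, and let $c\in\mathbb R^n$. All vectors are measured in the maximum norm.

**Program (P).** Minimize $c^Ty$ over $y\in\mathbb R^n$ subject to

$$(1)\qquad a(s)^Ty\ge b(s),\quad s\in S. \qquad //$$

**Program (D).** Maximize $\sum_{i=1}^q x_ib(s_i)$ over $q$, points $s_i\in S$ and weights $x_i$ subject to

$$(2)\qquad \sum_{i=1}^q x_ia(s_i)=c,\qquad x_i\ge0. \qquad //$$

A *grid* is a finite set $T\subset S$, with $N$ points. Replacing $S$ by $T$ gives a dual pair of linear programs.

If the optimal solution of (D) has $q<n$, the $n$ points of a simplex basis tend to form clusters. The linear systems of the simplex method then become ill-conditioned as the grid is refined. It is argued in [9, Section 3] that, unless derivatives of the data are available, this effect must be balanced against the discretization error. Our aim is to decide whether such a balance is necessary. We use a quantitative form of the hypotheses under which [9, Theorem 2] shows (P) to be well-posed.

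**Definition 1.** Let $\Gamma\ge1$. The data are *$\Gamma$-regular* on a set if

- i) $\|a(s)\|\le\Gamma$ and $|b(s)|\le\Gamma$ on the set;
- ii) there is a $y^S$ with $\|y^S\|\le\Gamma$ and $a(s)^Ty^S-b(s)\ge1/\Gamma$ on the set;
- iii) the set contains given points $s_1^0,\dots,s_n^0$ such that $A_0=(a(s_1^0),\dots,a(s_n^0))$ satisfies $\|A_0^{-1}\|\le\Gamma$, and all components of $A_0^{-1}c$ lie in $[1/\Gamma,\Gamma]$. //

The points in iii) form the starting basis. They can be kept fixed while the grid is refined.

We use the standard model of floating-point arithmetic. Every arithmetic operation has a relative error of at most $u=2^{-\ell}$, comparisons are exact, and there is no overflow or underflow. The errors are otherwise arbitrary.

**Definition 2.** A vector $y$, points $s_i\in T$ and weights $x_i$ have *backward error at most $\beta$* if they are exact optimal solutions of (P) and (D) on $T$ for some data $a,\tilde b,\tilde c$ with $\max_T|\tilde b-b|\le\beta$ and $\|\tilde c-c\|\le\beta$. //

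Our main result is

**Theorem 1.** For given $n$ and $\Gamma$ there are positive constants $C_1,C_2,C,u_0$ with the following property. Let $u\le u_0$, let $T$ be any finite set, and let the data be machine numbers which are $\Gamma$-regular on $T$. Then the simplex method of Section 2, with parameters $C_1,C_2$, stops after at most $C\ell^{2n+1}$ steps, each of at most $CN$ operations. Its result satisfies $\|y\|\le C$ and $\sum x_i\le C$, and has backward error at most

$$(3)\qquad C\,u\,\ell^{3n+1}. \qquad //$$

Thus a word length of $\log_2(1/\beta)+O(\log\log(1/\beta))$ bits suffices for backward error $\beta$, whatever the grid. The proof is completed in Section 3. The next example shows that small residuals in the individual linear systems are not enough for such a result.

**Example 1.** Let $n=3$, $c=(1,0,0)$ and $\alpha=\sqrt u<1/4$. Put $v_0=(1,0)$, $v_1=(0,1)$ and $v_2=(-1,-1)$, with indices taken modulo 3. The grid has six points $s_j,t_j$, where

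$$a(s_j)=(1,-\alpha v_j),\quad b(s_j)=0,\qquad a(t_j)=(1,v_j),\quad b(t_j)=-(1+\alpha)/2 .$$

These data are $\Gamma$-regular with $\Gamma$ independent of $u$. For $y=(-\alpha/2,v)$ put $\tau_j=v_j^Tv+1/2$, so that $\sum\tau_j=3/2$. The slack in (1) is then $\tau_j$ at $t_j$ and $-\alpha\tau_j$ at $s_j$. We let the most violated constraint enter, as in [9].

At the basis $\{s_j,t_j,t_{j-1}\}$ we have $\tau_j=\tau_{j-1}=0$. Hence $s_{j+1}$ enters with violation $3\alpha/2$, and $t_{j-1}$, which has weight zero, leaves.

At the basis $\{s_j,t_j,s_{j+1}\}$ the exact multipliers have $\tau_j=\tau_{j+1}=0$. Suppose the equation solver returns $\tau_j=0$ and $\tau_{j+1}=-2\alpha$. Its residual is only $2u$. Now $t_{j+1}$ enters, since $2\alpha>\alpha(3/2+2\alpha)$. The ratio test gives a tie between $s_j$ and $t_j$. If $s_j$ leaves, the new basis is $\{s_{j+1},t_{j+1},t_j\}$.

The method can therefore cycle with all violations larger than $\sqrt u$. //

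The errors of the individual simplex steps were analysed by Bartels [2]. Ogryczak [12] showed that simplex algorithms of the usual kind need not return the exact solution of a nearby problem. Fletcher [7] treats termination under degeneracy and roundoff. The growing tolerance of Gill, Murray, Saunders and Wright [8] works well in practice but can cycle [10]. Cheung and Cucker [6] analyse an interior point method whose precision is governed by a condition number of the linear program. The recent analysis [1] includes tolerances and perturbations, but assumes exact arithmetic. We know of no earlier proof of both termination and a backward error $u^{1-o(1)}$ for a simplex method whose bases may be arbitrarily ill-conditioned.

Several of our devices have older models. Ordering the constraints by age, and factoring out those which stay, is related to the work of Carasso and Laurent [4], [11] on exchange methods without the Haar condition. The graded perturbation of the weights descends from Charnes [5] and Wolfe [14], and the gradual relaxation of the constraints from [8]. Averaged multipliers are used for pricing by Wentges [13]. The volume argument in Lemma 2 is of the kind used for rescaling methods such as [3].

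## 2. The method and its local errors

Put $p(s)=(a(s),b(s))\in\mathbb R^{n+1}$, and let $e$ be the last unit vector. The slack of $y$ at $s$ is the product of the row vector $(y^T,-1)$ with $p(s)$. We use the parameters

$$d=n+2,\qquad \varepsilon=C_2u\ell^{2n+1},\qquad \mu=C_1\varepsilon,\qquad \eta=u/\varepsilon .$$

The computation is divided into *rounds* $r=0,1,\dots$. In round $r$ the candidates for entry are the computed columns $p_r(s)=p(s)-r\mu e$. A *basis* is a list $p_1,\dots,p_n$ of stored columns, **the oldest first**, with their points $s_i$ and weights $x_i\ge0$. A stored column keeps the value it had when it entered.

We apply Gaussian elimination with row pivoting to the $(n+1)\times n$ matrix of these columns. Thus the row containing $b$ takes part in the pivoting. Step $j$ selects a component $\nu$ of largest modulus in the reduced $j$:th column. Its stored multipliers $l_i$ define an exact linear map

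$$E_j:\mathbb R^{n+2-j}\to\mathbb R^{n+1-j},\qquad (E_jz)_i=z_i-l_iz_\nu\quad(i\ne\nu),\qquad |l_i|\le1+u .$$

For a stored vector $z$ put $z^{(0)}=z$, and let $z^{(j)}$ be the computed value of $E_jz^{(j-1)}$. If the reduced column $p_j^{(j-1)}$ is zero, its first component is replaced by $u$ before step $j$.

Put $P_k=E_k\cdots E_1$ and $P_0=I$. The row vector of multipliers is $\lambda=\pm P_n$, with the sign chosen so that $\pm e^{(n)}\le0$. In exact arithmetic and for a nonsingular basis, $\lambda$ is a positive multiple of the usual $(y^T,-1)$.

**As long as the first $k$ columns stay in the basis, we keep $E_1,\dots,E_k$ and $e^{(1)},\dots,e^{(k)}$ unchanged.**

We start with $p_i=p(s_i^0)$, with the computed solution $x$ of $A_0x=c$, with $r=0$, and with the row vector $w=0$ of length $n+1$.

**Step 1 (pricing).** Compute $\lambda$ and

$$\sigma(s)=1+wp_r(s),\qquad \rho(s)=\lambda p_r(s)/\sigma(s)\quad(s\in T),\qquad \delta=\max(\varepsilon,-\min_T\rho).$$

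If $\delta>\varepsilon$ and $\max_T\rho\le128d^2\delta$, go to Step 2. Otherwise go to Step 3.

**Step 2 (exchange).** Let $s^*$ minimize $\rho$, and append $p_{n+1}=p_r(s^*)$. Using the stored elimination and back substitution, solve

$$(4)\qquad \sum_{i=1}^{n+1}\Delta_ip_i=e .$$

Put $\theta=\min\{x_i/|\Delta_i|:\ i\le n,\ \Delta_i<0\}$. Replace $x_i$ by $\max(0,x_i+\theta\Delta_i)$ for $i\le n$, and put $x_{n+1}=\theta\Delta_{n+1}+\xi$. Delete a column which attains the minimum, and go to Step 1.

The *push* $\xi$ is determined from the weights before the step. If there is a $j$ with $1\le j<n$ such that $x_i\le u^{2j+2}$ for all $i>j$, take the least such $j$ and put $\xi=u^{2j+1}$. We call $j$ the *level* of the push. Otherwise put $\xi=0$.

**Step 3 (rescaling).** Replace $w$ by $(1-1/d)w+\lambda/(4d\delta)$. If now $\|w\|\le1/(16d\varepsilon)$, go to Step 1.

**Step 4 (end of a round).** Let $p_1,\dots,p_q$ be the columns which have been in the basis during the whole round. If $x_i\le u$ for all $i>q$, stop and return

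$$y=-(w_1,\dots,w_n)^T/w_{n+1},\qquad s_1,\dots,s_q,\qquad x_1,\dots,x_q .$$

Otherwise increase $r$ by one, put $w=0$, and go to Step 1. //

Equation (4) describes the usual simplex edge, scaled so that the objective of (D) grows at unit rate. When $w=0$, Step 2 selects the most violated constraint.

In the proofs, $x,w,\delta,\Delta,\theta$ are the computed numbers. The symbols $\lambda,\sigma,\rho$ denote the exact quantities defined by the stored multipliers and the stored $w$.

All constants, including those in $O(\cdot)$, depend only on $n$ and $\Gamma$. Until the proof of Theorem 1 they do not depend on $C_1$ or $C_2$. We choose first $C_1$ large, then $C_2$ large, and finally $u_0$ small. Lemmas 1–6 refer to the initial part of the computation in which

$$(5)\qquad \text{at most }\varepsilon/u\text{ exchanges have been made, and }r\mu\le1 .$$

All columns are then $O(1)$. We shall see that the limits in (5) are never reached.

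**Lemma 1.** Let $0\le k\le n$, and write $\lambda=\bar\lambda P_k$ with $\bar\lambda=\pm E_n\cdots E_{k+1}$. Then $P_k$ and $\bar\lambda$ are $O(1)$, $\|\lambda\|\ge1$, and

$$(6a)\qquad \lambda p_i=O(u),\quad i\le n,$$

$$(6b)\qquad \bar\lambda e^{(k)}\le O(u)\|e^{(k)}\| .$$

If $p_{n+1}^{(n)}\ne0$, the computed solution of (4) satisfies

$$(6c)\qquad \sum_{i>k}\Delta_iP_kp_i=e^{(k)}+O(u)\sum_{i>k}|\Delta_i| .$$

*Proof.* The maps $E_j$ are bounded. The component of $P_n$ belonging to the row which is never a pivot row equals 1. We have

$$p_i^{(j)}=P_jp_i+O(u)\quad(j<i),\qquad E_ip_i^{(i-1)}=O(u),$$

which gives (6a). Also $e^{(n)}=E_n\cdots E_{k+1}e^{(k)}+O(u)\|e^{(k)}\|$, which gives (6b).

Put

$$R_k=\sum_{i>k}\Delta_ip_i^{(k)}-e^{(k)},\qquad H_k=\|e^{(k)}\|+\sum_{i>k}|\Delta_i| .$$

Clearly $R_n=O(uH_n)$ and $H_{k+1}=O(H_k)$. For $k<n$, the pivot component of $R_k$ is the residual of one back substitution step, and is therefore $O(uH_k)$. Moreover $E_{k+1}R_k=R_{k+1}+O(uH_k)$.

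Any vector $z$ satisfies $\|z\|\le\|E_{k+1}z\|+2|z_\nu|$, where $\nu$ is the pivot index. Downward induction now gives $R_k=O(uH_k)$. This in turn shows that $\|e^{(k)}\|=O(\sum_{i>k}|\Delta_i|)$, and (6c) follows. //

The error in (6c) does not involve $\Delta_1,\dots,\Delta_k$. This will let us follow the weights of the younger columns even when they are far smaller than $u$.

**Lemma 2.** We always have $\sigma\ge1/2$ on $T$, and a round contains $O(\ell)$ rescalings. At an exchange, $g=\lambda/\delta$ satisfies

$$(7)\qquad |gp_r(s)|=O(\sigma(s))\ \ (s\in T),\qquad gp_{n+1}\le-\sigma(s^*)/2,\qquad gp_i=O(\eta)\ \ (i\le n).$$

*Proof.* Suppose that $\sigma\ge1/2$ on entry to Step 1. Since $w=O(1/\varepsilon)$, the computed $\sigma$ has error $O(\eta)$. The computed $\lambda$ has error $O(u)$. Hence the computed $\rho$ equals $(1+O(\eta))\rho+O(u)$. As $u\le\eta\delta$, the test in Step 1 and (6a) give (7). In all cases $\rho\ge-2\delta$.

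A rescaling replaces $\sigma$ by

$$\sigma'=\frac1d+\Bigl(1-\frac1d+\frac{\rho}{4d\delta}\Bigr)\sigma+O(\eta).$$

It follows that $\sigma'\ge1/2$ and $\sigma'\ge(1-\frac3{2d})\sigma$.

If $\delta=\varepsilon$, the rescaling ends the round, because $\|\lambda\|\ge1$. Otherwise $\rho(s)\ge64d^2\delta$ at some $s$, and there $\sigma'(s)\ge16d\,\sigma(s)$.

Let $V$ be the space of functions on $T$ spanned by $1$ and the components of $p_r$. Its dimension is at most $d$, and it contains $\sigma$ and $\sigma'$. Put

$$K(\sigma)=\{f\in V:|f|\le\sigma\},\qquad K'=\Bigl(1-\frac3{2d}\Bigr)K(\sigma).$$

Since $d\ge3$, we have $\operatorname{vol}K'\ge\operatorname{vol}K(\sigma)/8$. The body $K(\sigma')$ contains $K'$ and $\pm\sigma'$.

Choose a Euclidean structure on $V$ in which $\sigma'$ has length one. Let $B$ be the volume of the projection of $K'$ along $\sigma'$. By symmetry, the longest chord of $K'$ in this direction passes through the origin. Hence $\operatorname{vol}K'\le2B/(16d)$.

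On this projection the chord length of $K(\sigma')$ is concave and nonnegative, and it is at least 2 at the origin. Therefore

$$\operatorname{vol}K(\sigma')\ge2B/d\ge16\operatorname{vol}K'\ge2\operatorname{vol}K(\sigma).$$

A round starts with $\s=1$ replaced by no earlier information, that is, with $\sigma\equiv1$, and $\sigma=O(1/\varepsilon)$ throughout. The volume can thus double only $O(\ell)$ times. //

For $0\le k<n$ we introduce

$$(8)\qquad X=\sum_{i>k}x_i,\qquad z=\sum_{i>k}x_iP_kp_i .$$

**Lemma 3.** Step 2 is well defined. Consider a period during which the first $k$ columns stay. An exchange in this period changes $X,z$ into $X',z'$, where

$$(9a)\qquad z'=z+\theta e^{(k)}+\xi P_kp_{n+1}+O(u)(X+X').$$

If $\lambda=\bar\lambda P_k$ belongs to any basis of the period, then

$$(9b)\qquad \theta\bar\lambda e^{(k)}\le O(u)(X+X').$$

Furthermore, $\sum_{i=1}^nx_i$ always lies between two positive constants, and

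$$(9c)\qquad \sum_{i=1}^nx_ia(s_i)=c+O(\varepsilon).$$

*Proof.* By (7), $\lambda p_{n+1}\le-\varepsilon/4$. Thus $\pm p_{n+1}^{(n)}<0$, with the sign used in $\lambda$, and so $\Delta_{n+1}\ge0$.

The row vector $f=((y^S)^T,-1)$ satisfies $fp\ge1/(2\Gamma)$ for all columns $p$ of all rounds. If $\Delta\ge0$, then (6c) with $k=0$ would give

$$\frac1{2\Gamma}\sum\Delta_i\le-1+O(u)\sum\Delta_i,$$

which is impossible. Hence $\theta$ exists.

Give the deleted column the new weight zero, and the entering column the old weight zero. Apart from the push, each new weight is $x_i+\theta\Delta_i+O(u)(x_i+x_i')$, and $\theta|\Delta_i|=O(x_i+x_i')$. Multiplying (6c) by $\theta$ gives (9a). It also gives $\theta\|e^{(k)}\|=O(X+X')$, so (9b) follows from (6b).

Now take $k=0$ and put $G=fz$, so that $G\ge X/(2\Gamma)$. Since $fe=-1$ and $\xi\le u^3$,

$$G'\le G+O(u)(G+G')+O(u^3).$$

By (5), $G$ and $X$ remain $O(1)$. The first $n$ components of $z$ are initially $c+O(u)$, and they change by $O(u)$ in each exchange. This proves (9c). By iii), $\|c\|$ is bounded below, and hence so is $X$. //

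**Lemma 4.** At the end of round $r$ we have $\varepsilon w=\varphi_r+O(u)$, where

$$\varphi_r=\sum_t\beta_t\lambda_t,\qquad \beta_t\ge0,\qquad \sum_t\beta_t\le1,$$

and the $\lambda_t$ belong to bases of that round. There is a constant $\kappa>0$ such that for all $s\in T$

$$(10a)\qquad \varphi_re\le-\kappa,\qquad \varphi_rp_r(s)\ge-\varepsilon,$$

$$(10b)\qquad \varphi_rp_{r'}(s)\ge\kappa\mu/2\quad\text{for }r'>r .$$

*Proof.* Each rescaling adds $\lambda/(4d\delta)$, with $\delta\ge\varepsilon$, and commits an error $O(\eta)$. Earlier contributions are multiplied by $1-1/d$. Summing the geometric series gives the representation. The second inequality in (10a) follows from $\sigma\ge1/2$.

Write $\varphi_r=(v^T,-\gamma)$. By (6b), $\gamma\ge-O(u)$. Take $k=0$ in (8). At its own basis, each $\lambda_t$ has $\lambda_tz=O(u)$. By (9a) and (9b), each later exchange increases $\lambda_tz$ by at most $O(u)$. Thus $\varphi_rz\le O(\varepsilon)$ at the end of the round. Using (9c), we obtain

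$$v^Tc\le O(|\gamma|+\varepsilon),\qquad v^Ta(s_i^0)\ge-O(|\gamma|+\varepsilon),\quad i=1,\dots,n .$$

By iii), $c$ is a combination of the $a(s_i^0)$ with coefficients in $[1/\Gamma,\Gamma]$. Hence all the numbers $v^Ta(s_i^0)$, and therefore $v$ itself, are $O(|\gamma|+\varepsilon)$. This is the argument of [9, Lemma 3].

Since $\|\varphi_r\|\ge1/(16d)-O(u)$, the number $\gamma$ is at least a positive constant $\kappa$. Finally,

$$\varphi_rp_{r'}(s)\ge-\varepsilon+\kappa\mu-O(u),$$

which gives (10b) if $C_1$ is large. //

## 3. Termination and backward error

The objective of (D) need not increase under rounding errors, so it cannot be used directly to exclude cycling. We use instead the fact that, by (7), the recent multipliers and the recent columns form an almost triangular matrix. After scaling by $\sigma$, this matrix is well-conditioned however close the points of the basis are.

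**Lemma 5.** At most $O(\ell^n)$ exchanges can follow one another without a rescaling.

*Proof.* During such a sequence, $r$ and $\sigma$ are fixed. A *$k$-run* is a finite sequence of consecutive exchanges, without rescalings, which leaves the first $k$ columns in place. We show by downward induction that its length is at most some $M_k=O(\ell^{n-k})$. Clearly $M_n=0$.

Consider a $k$-run with $k<n$, and put $m=n(M_{k+1}+1)$. Among any $M_{k+1}+1$ consecutive exchanges of the run, at least one deletes the column in position $k+1$. This is the oldest column behind the first $k$. Hence:

$$(11)\qquad \text{any }m\text{ consecutive exchanges of the run replace all columns behind the first }k.$$

Let exchange $t$ lead from state $t$ to state $t+1$, for $t=0,1,\dots$. Put $g_t=\bar\lambda_t/\delta_t$ and $\bar e=e^{(k)}$, and define the seminorm

$$\|z\|_*=\max_t|g_tz|=O(\|z\|/\varepsilon),$$

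where the maximum is over the whole run. From now on we consider only states $t\ge m$. For these we put

$$W_t=\sum_{i>k}x_i\sigma(s_i)\ge X_t/2 .$$

*a) Comparison of $W_t$ and $z_t$.* By (7), $\|z_t\|_*=O(W_t)$. Let the column in position $j>k$ have entered in exchange $\tau_j$. The older columns were then in the basis. Applying $g_{\tau_j}$ to $z_t$ and using (7), we get

$$\tfrac12x_j\sigma(s_j)\le|g_{\tau_j}z_t|+O(\eta)W_t+O(1)\sum_{i>j}x_i\sigma(s_i).$$

Use this for $j=n,n-1,\dots,k+1$, and absorb the term $O(\eta)W_t$. The result is

$$(12)\qquad W_t=O\bigl(\max_{j>k}|g_{\tau_j}z_t|\bigr).$$

In particular, $W_t$ and $\|z_t\|_*$ are comparable.

*b) Ordinary exchanges.* Call an exchange *special* if it has a push of level at most $k$, and *ordinary* otherwise. In an ordinary exchange $X_t>u^{2k+2}$; for $k=0$ this follows from Lemma 3. Also $\xi\le u^{2k+3}\le uX_t$. Hence (9a) becomes

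$$(13)\qquad z_{t+1}=z_t+\theta_t\bar e+\zeta_t,\qquad \|\zeta_t\|_*=O(\eta)(W_t+W_{t+1}).$$

Consider a block of $m$ ordinary exchanges, from state $t$ to state $t'=t+m$. Let $Z$ be the largest of $W_t,\dots,W_{t'}$, and put

$$\Theta=\|\bar e\|_*\sum_{t\le\tau<t'}\theta_\tau .$$

For $t\le\tau<t'$, (13) and (7) give

$$\|z_{t'}-z_\tau\|_*\le\Theta+O(\eta m)Z,\qquad g_\tau z_\tau=O(\eta)Z .$$

By (11), the entry times in (12) for state $t'$ lie in the block. Thus $W_{t'}=O(\Theta+\eta mZ)$. By a), the same bound then holds for every $W_\tau$ in the block. Since $\eta m$ is small, we conclude that $Z=O(\Theta)$.

Choose $h$ among the functionals $\pm g_\tau$ so that $h\bar e=\|\bar e\|_*$. The same $h$ serves for the whole run. Summing (13), we find a constant $0<\gamma<1$ such that

$$(14)\qquad hz_{t'}-hz_t\ge\Theta-O(\eta m)Z\ge\gamma\max\bigl(|hz_t|,\,u^{2k+2}\bigr).$$

Now $|hz_t|=O(1/\varepsilon)$. By (14), $hz_t$ approaches zero geometrically while it is below $-u^{2k+2}$. It crosses the interval $[-u^{2k+2},u^{2k+2}]$ in a bounded number of blocks, and thereafter it grows geometrically. So there are $O(\ell)$ consecutive blocks at most, and $O(\ell m)$ consecutive ordinary exchanges.

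*c) Special exchanges.* Let $t<t'$ be successive special exchanges, with levels $j$ and $j'$. We claim that $j'<j$.

Suppose that $j'\ge j$. Let $\xi=u^{2j+1}$ and $p$ be the push and the entering column of exchange $t$, and put $A=\xi\sigma(s^*)\ge\xi/2$. Both $X_t$ and $X_{t'}$ are at most $nu\xi$. Hence

$$(15)\qquad \|z_t\|_*+\|z_{t'}\|_*=O(\eta A).$$

By b), $m'=t'-t=O(\ell m)$, so $\eta m'$ is small. Define $Z$ and $\Theta$ for this interval as before. For $t<\tau\le t'$, (9a) and (13) give

$$(16)\qquad z_\tau=z_t+\xi P_kp+\bar e\sum_{t\le i<\tau}\theta_i+\zeta,\qquad \|\zeta\|_*=O(\eta m')Z .$$

By (7), $\|\xi P_kp\|_*=O(A)$. Taking $\tau=t'$ and using (15), we get $\Theta=O(A+\eta m'Z)$. Then (16) for all $\tau$, together with a), gives $Z=O(A)$.

Finally, apply $g_t$ to (16) with $\tau=t'$. By (7) and (9b),

$$g_t(z_{t'}-z_t)\le-A/2+O(\eta m')A .$$

This contradicts (15), and the claim is proved.

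There are thus at most $k$ special exchanges with $t\ge m$. With b), the run has length $O(\ell m)$. This completes the induction. //

By Lemmas 2 and 5, a round has $O(\ell^{n+1})$ steps. It remains to count the rounds. Here we use the fact that, by (10b), the result of one round is strictly feasible for all later rounds.

**Lemma 6.** There are at most $O(\ell^n)$ rounds.

*Proof.* Call a round *unsuccessful* if the method does not stop at its end. We show by downward induction that there are at most $Q_k=O(\ell^{n-k})$ consecutive unsuccessful rounds during which the first $k$ columns stay. By Step 4, $Q_n=0$.

Consider such a sequence of rounds with $k<n$, and put $m=n(Q_{k+1}+1)$. As in (11), any $m$ consecutive rounds of the sequence replace all columns behind the first $k$. For every round $r$ of the sequence we can write $\varphi_r=\bar\varphi_rP_k$, where $\bar\varphi_r=\sum_t\beta_t\bar\lambda_t$.

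Divide the sequence into groups of $m+1$ rounds, ignoring a last incomplete group. Let $r_i$ be the first round of group $i$, and let $t_i$ be the state at the end of that group. Put

$$G_i(t)=\bar\varphi_{r_i}z_t .$$

For $t\ge t_i$, all columns behind the first $k$ have entered after round $r_i$. Hence (10b) gives

$$(17)\qquad G_i(t)\ge\tfrac12\kappa\mu X_t,\qquad t\ge t_i .$$

The test in Step 4 failed at $t_i$, so $X_{t_i}>u$. Therefore

$$(18)\qquad \tfrac12\kappa\mu u\le G_i(t_i)\le O(1).$$

Let $\bar X$ be the largest $X_t$ for $t_i\le t\le t_{i+1}$. For any basis of the sequence, (9a) and (9b) show that one exchange in this interval increases $\bar\lambda z$ by at most $O(u\bar X+u^3)$. Since $\bar X>u$, this is $O(u\bar X)$. By (5), the total increase over any part of the interval is at most $O(\varepsilon\bar X)$.

We use this bound twice. Applied to $G_i$, it gives with (17)

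$$\tfrac12\kappa\mu\bar X\le G_i(t_i)+O(\varepsilon\bar X).$$

For large $C_1$ it follows that $\bar X\le4G_i(t_i)/(\kappa\mu)$.

Next, each $\bar\lambda_t$ occurring in $\bar\varphi_{r_{i+1}}$ belongs to a state $t$ of the interval. By (6a), $\bar\lambda_tz_t=O(u\bar X)$. Hence

$$G_{i+1}(t_{i+1})\le O(\varepsilon\bar X)\le O(1/C_1)\,G_i(t_i)\le\tfrac12G_i(t_i).$$

By (18) there are only $O(\ell)$ groups. Thus we may take $Q_k=O(\ell m)$. //

*Proof of Theorem 1.* By Lemmas 2, 5 and 6, the part of the computation which satisfies (5) has $O(\ell^n)$ rounds and $O(\ell^{2n+1})$ steps. The constants do not depend on $C_2$. Choose $C_2$ so large that the number of steps is less than $\varepsilon/u-1$, and then $u_0$ so small that the number of rounds is less than $1/\mu-1$. The limits in (5) are then never reached, and the method stops. Each step takes $O(N)$ operations.

Let $r$ be the last round. By Lemma 4,

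$$(y^T,-1)=\varphi_r/|\varphi_re|+O(u).$$

Thus $y=O(1)$, and (10a) gives

$$(19a)\qquad a(s)^Ty-b(s)\ge-r\mu-O(\varepsilon),\quad s\in T .$$

The columns $p_1,\dots,p_q$ belong to every basis of the last round. By (6a), $\varphi_rp_i=O(u)$ for $i\le q$, and so

$$(19b)\qquad |a(s_i)^Ty-b(s_i)|\le r\mu+O(u),\quad i\le q .$$

Define

$$\tilde c=\sum_{i\le q}x_ia(s_i),\qquad \tilde b(s)=\begin{cases}a(s)^Ty,& s\in\{s_1,\dots,s_q\},\\ \min(b(s),a(s)^Ty),&\text{otherwise.}\end{cases}$$

For these data, $y$ and the returned weights are feasible and satisfy complementary slackness. They are therefore optimal.

The discarded weights are at most $u$, so (9c) gives $\tilde c=c+O(\varepsilon)$. By (19), $|\tilde b-b|\le r\mu+O(\varepsilon)$. Since $r\mu=O(\ell^n)\,C_1C_2u\ell^{2n+1}$, we obtain (3). The bound on $\sum x_i$ is in Lemma 3. //

## 4. The choice of the grid

We return to the semi-infinite program, with optimal value $v(P)$ and optimal set $Y^*$. We measure the roughness of a grid by

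$$\omega(T)=\max_{s\in S}\operatorname{dist}\bigl(p(s),\operatorname{conv}p(T)\bigr).$$

This number cannot increase when points are added to $T$. If $S$ is a box, the data are $C^2$ and $T$ contains a rectangular grid of mesh width $h$ on $S$, multilinear interpolation gives $\omega(T)=O(h^2)$. The constant here depends on the second derivatives and on the dimension of $S$.

**Theorem 2.** Let the data be $\Gamma$-regular on $S$, and let $T$ be any grid which contains $s_1^0,\dots,s_n^0$. Suppose that the stored values of $a$, $b$ and $c$ have errors of at most $\Gamma u$, where $u$ is small enough in terms of $n$ and $\Gamma$. Apply the method with the parameters belonging to $2\Gamma$, and put

$$\beta=\omega(T)+u\ell^{3n+1}.$$

Then the computed $y$ violates (1) by at most $O(\beta)$ on all of $S$, and $|c^Ty-v(P)|=O(\beta)$.

Suppose in addition that, for some $\gamma>0$ and $m\ge1$,

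$$(20)\qquad \operatorname{dist}(y',Y^*)\le\gamma\,(c^Ty'-v(P))^{1/m}$$

for all feasible $y'$ with $c^Ty'\le v(P)+1$. Then

$$(21)\qquad \operatorname{dist}(y,Y^*)=O\bigl((1+\gamma)\beta^{1/m}\bigr).$$

The constants depend only on $n$ and $\Gamma$.

*Proof.* For small $u$ the stored data are $2\Gamma$-regular on $T$, so Theorem 1 applies. Since $y=O(1)$, it violates the true constraints on $T$ by at most $O(u\ell^{3n+1})$. Taking convex combinations, we see that its largest violation on $S$ is at most some $\Delta=O(\beta)$, with $\Delta\ge0$.

By iii), the feasible vectors with objective at most $c^Ty^S$ form a compact set of size $O(1)$. Hence there is a $y^*\in Y^*$ with $y^*=O(1)$. Theorem 1 gives

$$c^Ty=\sum x_ib(s_i)+O(\beta)\le\sum x_ia(s_i)^Ty^*+O(\beta)=v(P)+O(\beta).$$

As in [9, Lemma 4], put

$$y'=(1-\tau)y+\tau y^S,\qquad \tau=\Delta/(\Delta+1/\Gamma).$$

Then $y'$ is feasible and $y'-y=O(\beta)$. This proves the estimate of the value.

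If $c^Ty'\le v(P)+1$, apply (20) to $y'$ to obtain (21). Otherwise $\beta$ is bounded below by a constant, and (21) holds because $y$ and $y^*$ are bounded. //

Consider $C^2$ data on a box, with quadratic growth ($m=2$). The error in $y$ is then

$$(22)\qquad O\bigl(h+\sqrt u\,\ell^{(3n+1)/2}\bigr).$$

No term in (22) grows as $h\to0$. The second term cannot be improved by more than its logarithmic factor, as we now show.

**Example 2.** Let $S=[-1,1]$, $a(s)=(1,s)$, $c=(1,0)$ and

$$b_\pm(s)=-\frac{s^2}2\pm\frac u2\sin\frac s{\sqrt u}.$$

Here $-3/2\le b_\pm''\le-1/2$. Both programs are $\Gamma$-regular, with starting points $\pm1$ and with $\Gamma$ independent of $u$. By concavity their optimal solutions are $y_\pm=(0,\pm\sqrt u/2)$. Every feasible $y$ satisfies

$$y_1\ge\max_{|s|\le1}\Bigl((b_\pm'(0)-y_2)s-\tfrac34s^2\Bigr),$$

so (20) holds with $m=2$ and with $\gamma$ independent of $u$.

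The rounded values of $-s^2/2$ are within $u$ of both $b_+$ and $b_-$. A method which sees only these values must therefore make an error of at least $\sqrt u/2$ for one of the two programs. This holds whatever grid it uses, and even if its own arithmetic is exact. //

For this class of problems, then, no grid can guarantee an error of smaller order than $\sqrt u$. Every grid with $h\le\sqrt u$ attains that order, up to a logarithmic factor, and the bound on the number of simplex steps is the same for all of them. In this sense there is no optimal roughness, and no derivatives are needed to avoid it.

The result is asymptotic in the word length. The constants produced by the proof grow rapidly with $n$, and the parameters of Section 2 are not proposed for practical use. We have not determined whether the factor $\ell^{3n+1}$ in (3) can be removed.

## REFERENCES

[1] Bach, E., A.E. Black, S. Huiberts and S. Kafer, *Beyond smoothed analysis: analyzing the simplex method by-the-book*, arXiv:2510.21613, 2025

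[2] Bartels, R.H., *A stabilization of the simplex method*, Numer. Math. 16 (1971), 414-434

[3] Betke, U., *Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem*, Discrete Comput. Geom. 32 (2004), 317-338

[4] Carasso, C., *Étude de l'algorithme de Rémès en l'absence de conditions de Haar*, Numer. Math. 20 (1972), 165-178

[5] Charnes, A., *Optimality and degeneracy in linear programming*, Econometrica 20 (1952), 160-170

[6] Cheung, D. and F. Cucker, *Solving linear programs with finite precision: II. Algorithms*, J. Complexity 22 (2006), 305-335

[7] Fletcher, R., *Degeneracy in the presence of roundoff errors*, Linear Algebra Appl. 106 (1988), 149-183

[8] Gill, P.E., W. Murray, M.A. Saunders and M.H. Wright, *A practical anti-cycling procedure for linearly constrained optimization*, Math. Programming 45 (1989), 437-474

[9] Gustafson, S.-Å., *On numerical analysis in semi-infinite programming*, TRITA-NA-7907, Royal Institute of Technology, Stockholm, 1979

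[10] Hall, J.A.J. and K.I.M. McKinnon, *The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling*, Math. Programming 100 (2004), 133-150

[11] Laurent, P.J. and C. Carasso, *An algorithm of successive minimization in convex programming*, RAIRO Anal. Numér. 12 (1978), 377-400

[12] Ogryczak, W., *The simplex method is not always well behaved*, Linear Algebra Appl. 109 (1988), 41-57

[13] Wentges, P., *Weighted Dantzig-Wolfe decomposition for linear mixed-integer programming*, Int. Trans. Oper. Res. 4 (1997), 151-162

[14] Wolfe, P., *A technique for resolving degeneracy in linear programming*, J. Soc. Indust. Appl. Math. 11 (1963), 205-211
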